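# Learning Infinite-Horizon Average-Reward Stochastic Games with Constraints: The Optimal Rate Is $T^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner who plays an average-reward stochastic game against an arbitrary opponent and must keep its average cost vector in a convex set. Regret and constraint violation of order $\sqrt T$ are known to be achievable when there is no state, when there is no opponent, or when the game is reset periodically. We show that the general problem has a different rate.

First, a finite-horizon approximation with span truncation gives a polynomial-time algorithm with regret and violation $O(D^{1/3}T^{2/3})+\tilde O(\sqrt T)$ in games with unknown transitions and diameter $D$. Second, we prove a lower bound of $\Omega(D^{1/3}(T/\log T)^{2/3})$. It holds for a known game with one constraint and $O(\log T)$ states and actions, so no bound polynomial in the size of the game has an exponent below $2/3$. Finally, for one constraint, we give an inefficient algorithm with $\tilde O(\sqrt T)$ bounds. Their coefficient is polynomial when the game has a recurrent state, and must be at least exponential in the number of states in general.

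## 1 Introduction

A learning agent often has to meet long-run requirements in an environment that it only partly controls. A scheduler, for example, must respect a power budget whatever the other users of its channel do. Such problems are stochastic games with constraints: the learner maximizes its average reward while steering its average cost into a target set, against every opponent.

Several special cases have the rate $\sqrt T$ after $T$ steps. With a single state, this is the approachability theorem of Blackwell (1956). Without an opponent, the problem is a constrained Markov decision process (CMDP), for which Chen, Jain and Luo (2022) obtain $\tilde O(\sqrt T)$ regret and violation. For games that are reset after every episode, Yu et al. (2021) obtain the same rate. For games that are never reset, the learning algorithms we know of require a state that recurs under all strategies, and their guarantees are asymptotic (Mannor and Shimkin, 2004; Kalathil et al., 2017). This leaves open whether Blackwell's rate survives when the learner is merely able to move between states, even if the transitions are known.

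We approach this question with an idea of Chen et al. (2022). They cut the interaction into finite-horizon problems, paying one bias span per episode, and they restrict the span of the estimated value functions so that the estimation error does not grow with the horizon. For CMDPs, the first step gives $T^{2/3}$ and the second improves it to $\sqrt T$. With an opponent, we find that the second step still reduces the cost of estimation to $\sqrt T$, but a term of order $T^{2/3}$ remains for every algorithm. Specifically:

- In Section 3.1, we give an efficient algorithm for any convex constraint set and unknown transitions. Its leading term is $6(\mathrm{sp}^\star)^{1/3}T^{2/3}$, where $\mathrm{sp}^\star$ bounds the bias span. This term does not depend on the numbers of states, actions or constraints. Strict feasibility is not needed.
- In Section 3.2, we show that this term is optimal up to a factor $O(\log^{2/3}T)$. The hard game is turn-based, fully observed, known to the learner and of logarithmic size.
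- In Section 4, we show that for a single constraint the size of a hard game must grow with $T$. We obtain $\tilde O(\sqrt T)$ bounds in terms of how far the bias function travels as the weight on the constraint goes from $0$ to $1$.

**Related Work.** Shimkin and Shwartz (1993) extend Blackwell's argument to known stochastic games by changing direction only at visits to a recurrent state. Milman (2006) gives conditions for approachability without recurrence, playing long blocks against a fixed direction. We know of no earlier lower bound that separates this setting from repeated games.

Our first algorithm is closest to the episodic algorithm of Yu et al. (2021), which combines optimistic planning with a gradient step on the direction (see also Abernethy et al., 2011). We enforce the span restriction by the truncation of Fruit et al. (2018).

Unconstrained average-reward games with finite diameter are studied by Wei et al. (2017), and by Jafarnia-Jahromi et al. (2021), who obtain $\tilde O(\sqrt T)$ Bayesian regret. Efficient algorithms for weakly communicating CMDPs are the subject of recent work by Yu, Baek and Lee (2026) and Yu, Bae and Lee (2026). Those two papers have no opponent.

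The exponent $2/3$ also arises in bandits with switching costs (Dekel et al., 2014) and in approachability with partial monitoring (Kwon and Perchet, 2017). In both it depends on missing feedback, whereas our learner observes everything. Our lower bound uses the martingale technique from repeated games with incomplete information (Zamir, 1972; Aumann and Maschler, 1995), and the repeated folding by which deep networks compute sawtooth functions (Telgarsky, 2016).

## 2 Preliminaries

A constrained stochastic game has a set $\mathcal S$ of $S$ states. At each state the learner has at most $A$ actions and the opponent has at most $B$. A triple $x=(s,a,b)$ has a reward $r(x)\in[0,1]$, a cost $c(x)$ in the Euclidean unit ball $\mathbb B\subset\mathbb R^m$, and a next-state distribution $P_x$. The constraint is a nonempty compact convex set $\mathcal C\subseteq\mathbb B$. The learner knows everything except $P$.

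The game is *turn-based* if at each state one of the players has only one action. A *single constraint* means $m=1$ and $\mathcal C=[-1,\tau]$.

In step $t=1,\dots,T$, the players see $s_t$ and simultaneously choose $a_t$ and $b_t$. Both actions are revealed, and $s_{t+1}\sim P_{x_t}$, where $x_t=(s_t,a_t,b_t)$. The opponent may know the game, the history and the learner's algorithm.

Let $\Theta=[0,1]\times\mathbb B$. For a direction $\theta=(\mu,\lambda)\in\Theta$, define the utility $u_\theta=\mu r-\langle\lambda,c\rangle\in[-1,2]$. For a function $Q$ of triples, let
$$\mathrm{val}[Q](s)=\max_{\pi}\min_b\sum_a\pi(a)Q(s,a,b),$$
where $\pi$ ranges over the learner's mixed actions at $s$. Write $(Pv)(x)=\sum_{s'}P_x(s')v(s')$ and $\mathrm{sp}(v)=\max v-\min v$.

**Assumption 1.** The learner knows a number $\mathrm{sp}^\star\in[1,T]$ such that, for every $\theta\in\Theta$, there are $J_\theta\in\mathbb R$ and $v_\theta\in\mathbb R^{\mathcal S}$ with
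$$J_\theta+v_\theta=\mathrm{val}[u_\theta+Pv_\theta],\qquad \mathrm{sp}(v_\theta)\le \mathrm{sp}^\star.\tag{1}$$

Summing (1) along the play shows that the learner can ensure $\mathbb E\sum_tu_\theta(x_t)\ge TJ_\theta-\mathrm{sp}^\star$, and that the opponent can ensure $\mathbb E\sum_tu_\theta(x_t)\le TJ_\theta+\mathrm{sp}^\star$. Thus $J_\theta$ is the long-run value in direction $\theta$.

Following Wei et al. (2017), a game has *diameter* at most $D$ if, against every stationary policy of the opponent, the learner can go from any state to any other in at most $D$ expected steps.

**Lemma 1.** If the diameter is at most $D$, then (1) has a solution of span at most $3D$ for every $\theta\in\Theta$.

Let $\sigma(\lambda)=\max_{y\in\mathcal C}\langle\lambda,y\rangle$, so that $\mathrm{dist}(y,\mathcal C)=\max_{\lambda\in\mathbb B}\{\langle\lambda,y\rangle-\sigma(\lambda)\}$. The benchmark is
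$$J^\star=\max\big\{J\in[0,1]:\ J_\theta\ge\mu J-\sigma(\lambda)\text{ for all }\theta=(\mu,\lambda)\in\Theta\big\}.\tag{2}$$
The regret and the constraint violation are
$$R_T=\sum_{t=1}^T\big(J^\star-r(x_t)\big),\qquad C_T=T\cdot\mathrm{dist}\Big(\frac1T\sum_{t=1}^Tc(x_t),\ \mathcal C\Big).$$

No larger benchmark is attainable. If $J$ violates the inequality in (2) at some $\theta$ by a margin $\gamma>0$, the opponent can force
$$\mu\,\mathbb E\sum_t\big(J-r(x_t)\big)+\mathbb E\,C_T\ge\gamma T-\mathrm{sp}^\star.$$
Taking $J=0$ shows that the constraint cannot be met at all when the set in (2) is empty, so we assume that it is nonempty.

**Notations.** Let $[y]_+=\max\{y,0\}$. Fix $T\ge2$ and $\delta\in(0,1)$, and let $\iota=\ln(2SABT/\delta)$. Both of our algorithms run in episodes. Let $N_k(x)$ count the visits to $x$ before episode $k$, and let $\bar P_k$ be the empirical transition function, which is an arbitrary distribution at unvisited triples. Define the bonus
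$$\beta_k(x)=\mathrm{sp}^\star\min\Big\{1,\sqrt{S\iota/N_k(x)}\Big\}.$$

**Lemma 2.** With probability at least $1-\delta$, we have $|Pv-\bar P_kv|\le\beta_k$ for all $k$ and all $v$ with $\mathrm{sp}(v)\le\mathrm{sp}^\star$.

## 3 Results for General Constraints

Blackwell's strategy picks a new direction in every step. In a stochastic game, a change of direction can cost $\mathrm{sp}^\star$ however small it is, because $v_\theta$ need not be continuous in $\theta$. Holding the direction fixed for $H$ steps limits this cost to $\mathrm{sp}^\star T/H$, but raises Blackwell's $\sqrt T$ to $\sqrt{HT}$. We first achieve this trade-off with unknown transitions, and then show that it cannot be avoided.

### 3.1 An Efficient Algorithm

In each episode, Algorithm 1 solves an optimistic $H$-step game in the current direction. It truncates the value functions so that their span is at most $\mathrm{sp}^\star$. Since $J^\star$ is unknown, it aims at the largest reward $J_k$ that the current plan does not rule out.

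> **Algorithm 1: Finite-horizon approximation for constrained games**
>
> **Define:** $H=\lceil(\mathrm{sp}^\star)^{2/3}T^{1/3}\rceil$, $K=\lfloor T/H\rfloor$, $\eta=\sqrt{2/(5K)}$, $\theta_1=0$.
>
> **For** $k=1,\dots,K$, with $\theta_k=(\mu_k,\lambda_k)$ and current state $s_1^k$:
>
> 1. Set $V^k_{H+1}=0$. For $h=H,\dots,1$, compute
> $$Q^k_h=u_{\theta_k}+\beta_k+\bar P_kV^k_{h+1},\qquad U^k_h=\mathrm{val}[Q^k_h],\qquad V^k_h=\min\big\{U^k_h,\ \min_sU^k_h(s)+\mathrm{sp}^\star\big\}.$$
> 2. Let $J_k$ be the largest $J\in[0,1]$ with $H(\mu_kJ-\sigma(\lambda_k))\le V^k_1(s^k_1)+\mathrm{sp}^\star$, or $0$ if there is none.
> 3. For $h=1,\dots,H$, play a maximin mixed action of $Q^k_h$ at the current state. Let $\bar r_k$ and $\bar c_k$ be the average reward and cost of the episode.
> 4. Take $y_k\in\arg\max_{y\in\mathcal C}\langle\lambda_k,y\rangle$. Let $\theta_{k+1}$ be the Euclidean projection of $\theta_k+\eta\,(J_k-\bar r_k,\ \bar c_k-y_k)$ onto $\Theta$.
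>
> Play arbitrarily in the last $T-KH$ steps.

An episode requires solving $HS$ matrix games and one linear maximization over $\mathcal C$.

**Theorem 1.** Against any opponent, with probability at least $1-2\delta$, Algorithm 1 satisfies
$$[R_T]_++C_T\le 6(\mathrm{sp}^\star)^{1/3}T^{2/3}+11\,\mathrm{sp}^\star S\sqrt{ABT\iota}+14(\mathrm{sp}^\star)^{5/3}SAB\,T^{1/3}.$$

**Analysis.** We need two lemmas. The first says that truncation preserves optimism.

**Lemma 3.** On the event of Lemma 2, $V^k_1(s)\ge HJ_{\theta_k}-\mathrm{sp}^\star$ for all $k$ and $s$.

The second compares planned and realized utility. Because of the truncation, its $\sqrt T$ term does not involve $H$. Let $x^k_h$ be the triple in step $h$ of episode $k$.

**Lemma 4.** On the event of Lemma 2, except with probability $\delta$,
$$\sum_{k=1}^K\Big(V^k_1(s^k_1)-\sum_{h=1}^Hu_{\theta_k}(x^k_h)\Big)\le 11\,\mathrm{sp}^\star S\sqrt{ABT\iota}+4\,\mathrm{sp}^\star SABH.$$

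*Proof of Theorem 1.* By Lemma 3 and (2), $J^\star$ satisfies the inequality in step 2. Hence $J_k$ satisfies it too, and $J_k\ge J^\star$. Define the concave function
$$F_k(\mu,\lambda)=\mu(J_k-\bar r_k)+\langle\lambda,\bar c_k\rangle-\sigma(\lambda).$$
Each of the last $T-KH$ steps adds at most $1$ to the regret and at most $2$ to the violation. Therefore
$$[R_T]_++C_T\le H\max_{\theta\in\Theta}\sum_kF_k(\theta)+3H.$$

Step 4 is projected supergradient ascent on the $F_k$. The supergradients have squared norm at most $5$, and $\|\theta\|^2\le2$ on $\Theta$. By Lemma 11,
$$\max_{\theta\in\Theta}\sum_kF_k(\theta)\le\sum_kF_k(\theta_k)+\sqrt{10K}.$$
Step 2 gives
$$HF_k(\theta_k)=H\big(\mu_kJ_k-\sigma(\lambda_k)\big)-\sum_hu_{\theta_k}(x^k_h)\le \mathrm{sp}^\star+V^k_1(s^k_1)-\sum_hu_{\theta_k}(x^k_h).$$
Combining these bounds with Lemma 4,
$$[R_T]_++C_T\le\sqrt{10HT}+\frac{\mathrm{sp}^\star T}{H}+11\,\mathrm{sp}^\star S\sqrt{ABT\iota}+7\,\mathrm{sp}^\star SABH.$$
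The theorem follows because $H$ lies between $(\mathrm{sp}^\star)^{2/3}T^{1/3}$ and twice that value. ∎

### 3.2 A Matching Lower Bound

The next theorem bounds the expected regret and the expected *signed* violation. It therefore also applies to algorithms that satisfy the constraint only on average over their own randomness.

**Theorem 2.** Let $n\ge4$ be an integer and let $d\ge1$. There is a turn-based game with a single constraint, $S=4n+8$, $A=2n+4$, $B=2$ and diameter at most $d+n+3$, with the following property. For every $T\ge(n+3)d\,8^n$ and every learner, even one that knows $P$, some deterministic opponent forces
$$\max\Big\{\mathbb E R_T,\ \mathbb E\sum_{t=1}^T\big(c(x_t)-\tau\big)\Big\}\ge2^{-9}\sqrt{\frac{2^n\,d\,T}{n+3}}.$$

**Corollary 1.** Suppose that $2\log_2T\le D\le 2^{-12}T/\log_2T$. There is a turn-based game with a single constraint, at most $2\log_2T$ states and actions, and diameter at most $D$, in which every learner can be forced to have
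$$\max\{\mathbb ER_T,\ \mathbb EC_T\}\ge2^{-10}D^{1/3}(T/\log_2T)^{2/3}.$$

By Lemma 1, this matches the leading term of Theorem 1 in both $D$ and $T$, up to the logarithm. Taking $D=2\log_2T$ rules out every bound of the form $\mathrm{poly}(S,A,B,D)\,T^{2/3-\gamma}$ with $\gamma>0$.

**The game.** The game has two rooms, and moving between them is costly. Which room is better depends on the weight $\alpha\in[0,1]$ placed on the constraint, and the answer changes $2^n$ times as $\alpha$ goes from $0$ to $1$.

To arrange this with few states, define
$$f_0(\alpha)=\alpha-\tfrac12,\qquad f_j(\alpha)=|f_{j-1}(\alpha)|-2^{-j-1}.$$
Cut $[0,1]$ into $2^j$ equal intervals. By induction, $f_j$ is affine with slope $\pm1$ on each of them and vanishes at its midpoint. Indeed, passing to $f_{j+1}$ splits each interval into a left half with slope $-1$ and a right half with slope $+1$. So with $\Delta=2^{-n}$ and $z_i=(i-\frac12)\Delta$,
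$$f_n(z_i+y)=(-1)^iy\qquad\text{for }|y|\le\Delta/2,\quad i=1,\dots,2^n.\tag{3}$$

Each room $\rho\in\{-1,+1\}$ contains a hub, a gate, and nodes $(j,\xi)$ for $0\le j\le n$ and $\xi\in\{-1,+1\}$. Play starts at a hub. The table lists the moves, together with a loss $\ell_\alpha$ that is affine in $\alpha$. Only *cross* can change the room.

| State in room $\rho$ | Mover | Move | Loss $\ell_\alpha$ |
|---|---|---|---|
| hub | learner | *play*: go to the gate | $0$ |
| hub | learner | *cross*: go to the other hub with probability $1/d$, otherwise stay | $1$ |
| hub | learner | *jump*: go to a chosen node | $1$ |
| gate | opponent | go to the hub or to $(n,\rho)$ | $0$ |
| $(j,+1)$, $j\ge1$ | opponent | go to $(j-1,+1)$ or $(j-1,-1)$ | $-2^{-j-1}$ |
| $(j,-1)$, $j\ge1$ | learner | go to $(j-1,+1)$ or $(j-1,-1)$ | $2^{-j-1}$ |
| $(0,\xi)$ | neither | go to the hub | $\xi(\alpha-\frac12)$ |

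Set $r=(1-\ell_0)/2$, $c=\ell_1/2$ and $\tau=0$. Then
$$(1-\alpha)\big(\tfrac12-r\big)+\alpha(c-\tau)=\ell_\alpha/2.\tag{4}$$

From any state, a hub is reached within $n+2$ steps whatever the players do. Crossing takes $d$ steps in expectation, and every other state of a room is one move from its hub. So the diameter is at most $d+n+3$.

Define a potential $\phi_\alpha$ that equals $0$ at the hubs, $[\rho f_n(\alpha)]_+$ at the gate of room $\rho$, and $\xi f_j(\alpha)$ at node $(j,\xi)$. It is bounded by $1/2$ in absolute value and is $1$-Lipschitz in $\alpha$. The *$\alpha$-excess* of a move from $s$ to $s'$ is $\ell_\alpha+\phi_\alpha(s')-\phi_\alpha(s)$.

**Lemma 5.** In this game $J^\star\ge1/2$. For every $\alpha$, the opponent has a deterministic stationary policy $\nu_\alpha$ under which every move has nonnegative $\alpha$-excess. At the hub of room $\rho$, the $\alpha$-excess is $[\rho f_n(\alpha)]_+$ for *play*, $1$ for *cross*, and at least $1/2$ for *jump*.

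We call room $\rho$ *bad for $\alpha$* if $\rho f_n(\alpha)>0$. The opponent will move $\alpha$ along a martingale that keeps changing the bad room.

**Lemma 6.** Let $0<\epsilon\le\Delta/8$, and let $K\le1/(64\epsilon\Delta)$ be a positive integer. There is a martingale $\alpha_1,\dots,\alpha_K$ with finitely many values in $[0,1]$ such that:

1. $|f_n(\alpha_k)|=\epsilon$ for all $k$;
2. $\mathbb E|\alpha_{k+1}-\alpha_k|\le4\epsilon$ for all $k<K$;
3. with probability at least $1/2$, $f_n(\alpha_{k+1})=-f_n(\alpha_k)$ for all $k<K$.

*Proof of Theorem 2.* Set
$$T'=\frac{T}{(n+3)d}\ge\Delta^{-3},\qquad \epsilon=\frac1{8\sqrt{\Delta T'}}\le\frac\Delta8,\qquad M=\Big\lceil\frac d{2\epsilon}\Big\rceil\le\frac d\epsilon.$$
Then $\epsilon T'=1/(64\epsilon\Delta)=\sqrt{2^nT'}/8\ge32$. Let $K$ be the largest even integer not exceeding $\epsilon T'$. It satisfies $K\ge32$, $K\ge\epsilon T'/2$ and $K(n+3)M\le T$.

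Divide time into $K$ phases of $(n+3)M$ steps, extending the last phase to step $T$. The opponent draws the martingale of Lemma 6 independently of everything else and plays $\nu_{\alpha_k}$ in phase $k$. Let $k(t)$ be the phase containing step $t$, and let $e_t$ be the $\alpha_{k(t)}$-excess of that step.

*Reducing to the excess.* The play up to the end of phase $k$ depends on the martingale only through $\alpha_1,\dots,\alpha_k$. Given these and the play so far, $\alpha_K$ has mean $\alpha_k$. Since $\ell_\alpha$ is affine in $\alpha$,
$$\mathbb E\sum_t\ell_{\alpha_K}(x_t)=\mathbb E\sum_t\ell_{\alpha_{k(t)}}(x_t).$$
The potentials telescope within each phase. At the end of phase $k$, the potential changes by at most $|\alpha_{k+1}-\alpha_k|$. It starts at $0$ and ends at no more than $1/2$. Hence
$$\mathbb E\sum_t\ell_{\alpha_K}(x_t)\ge\mathbb E\sum_te_t-4\epsilon K-\tfrac12.\tag{5}$$

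*Bounding the excess.* Let $I_t$ indicate that $s_t$ is the hub of the room that is bad for $\alpha_{k(t)}$. By Lemma 5 and $\epsilon\le1/2$,
$$e_t\ge\tfrac12\mathbb 1\{a_t=\textit{cross}\}+\epsilon I_t.$$
Each attempt to cross succeeds with probability $1/d$. Thus $\mathbb Ee_t\ge\mathbb Ee'_t$, where
$$e'_t=\tfrac d2\,\mathbb 1\{\text{the room changes in step }t\}+\epsilon I_t.$$

Suppose that the event in Lemma 6(3) holds, and consider phases $2i-1$ and $2i$. If the room changes during these phases, their sum of $e'_t$ is at least $d/2$. Otherwise the play stays in one room, which is bad throughout one of the two phases. Any $n+3$ consecutive steps include a hub visit, so the sum is at least $\epsilon M\ge d/2$.

There are $K/2$ such pairs of phases, and the event has probability at least $1/2$. Since $e'_t\ge0$, we get $\mathbb E\sum_te_t\ge Kd/8$.

*Fixing the opponent.* We have $4\epsilon\le1/32$, $K\ge32$ and $d\ge1$, so (5) gives
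$$\mathbb E\sum_t\ell_{\alpha_K}(x_t)\ge\frac{Kd}{16}\ge\frac{\epsilon T'd}{32}=2^{-8}\sqrt{\frac{2^ndT}{n+3}}.$$
The same inequality holds conditionally on some realization of the martingale, and that realization defines a deterministic opponent. By (4) and $J^\star\ge1/2$, against this opponent
$$(1-\alpha_K)\,\mathbb ER_T+\alpha_K\,\mathbb E\sum_t\big(c(x_t)-\tau\big)\ge2^{-9}\sqrt{\frac{2^ndT}{n+3}}.$$
One of the two expectations is at least as large as this convex combination. ∎

## 4 Results for a Single Constraint

The game in Corollary 1 grows slowly with $T$. We now show that, for a single constraint, some growth is necessary. Throughout this section, $C_T=[\sum_t(c(x_t)-\tau)]_+$ and
$$u^J_\alpha=(1-\alpha)(r-J)+\alpha(\tau-c).$$

A *chain* is a sequence $v_0,\dots,v_T\in\mathbb R^{\mathcal S}$ with $\mathrm{sp}(v_i)\le\mathrm{sp}^\star$ and $\|v_i\|_\infty\le\mathrm{sp}^\star$ for all $i$. Its *length* is $1+\sum_{i=1}^T\|v_i-v_{i-1}\|_\infty$. Let $\Lambda^\star$ be the least length of a chain satisfying
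$$v_i\le\mathrm{val}\big[u^{J^\star}_{i/T}+Pv_i\big]\qquad\text{for all }i.\tag{6}$$
Such a chain exists by (1) and (2): take $v_\theta$ with $\theta=(1-i/T,\ i/T)$, shifted to have minimum zero.

**Lemma 7.**

1. In every game, $\Lambda^\star\le\kappa\,\mathrm{sp}^\star$, where $\kappa$ is finite and depends only on $S,A,B$.
2. In a turn-based game, $\Lambda^\star\le2A^S\mathrm{sp}^\star$.
3. Suppose that some state is reached within $t_{\rm hit}$ expected steps from every state, under every pair of stationary policies. Then $\Lambda^\star\le1+4t_{\rm hit}$.

This quantity also explains the contrast with CMDPs. Chen et al. (2022) compete with one stationary policy. If its reward and cost biases $v^r,v^c$ have span at most $\mathrm{sp}^\star$, then the segment $(1-\alpha)v^r-\alpha v^c$ gives a chain of length $O(\mathrm{sp}^\star)$. Against an opponent, the learner may need a different policy in each of exponentially many ranges of $\alpha$.

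### 4.1 An Algorithm with Length Constraints

We add a constraint on the length of the chain to the constraints on its spans. The learner is given a number $\Lambda\ge\Lambda^\star$, for example from Lemma 7.

To move along a chain gradually, set $w_0=0$ and $w_i=w_{i-1}+\|v_i-v_{i-1}\|_\infty+1/T$, so that $w_T$ is the length. On $[w_{i-1},w_i]$, let $\alpha(w)$ increase linearly from $(i-1)/T$ to $i/T$, and let
$$v^w=\max\big\{v_{i-1}-(w-w_{i-1}),\ \ v_i-(w_i-w)\big\}.\tag{7}$$
Extend both functions by their endpoint values outside $[0,w_T]$. We interpolate with a pointwise maximum because it preserves inequalities such as (6), whereas an average need not.

> **Algorithm 2: Optimism with span and length constraints**
>
> **Define:** $\bar K=SAB\log_2(4T)$ and $\eta=\sqrt{\Lambda\bar K/T}$.
>
> **For** episodes $k=1,2,\dots$:
>
> 1. Find the largest $J_k\in[0,1]$ for which some chain of length at most $\Lambda$ satisfies
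> $$v_i\le\mathrm{val}\big[u^{J_k}_{i/T}+\beta_k+\bar P_kv_i\big]\qquad\text{for all }i,\tag{8}$$
> and fix such a chain. If there is none, use $J_k=0$ and the zero chain. Set $w=0$.
> 2. In each step, play a maximin mixed action of $u^{J_k}_{\alpha(w)}+\beta_k+\bar P_kv^w$ at the current state. Then add $\eta g_t$ to $w$, where $g_t=u_0^{J_k}(x_t)-u_1^{J_k}(x_t)$.
> 3. End the episode once some $x$ has been visited $\max\{1,N_k(x)\}$ times within it.

The program in step 1 is non-convex, and we do not claim that it can be solved efficiently.

### 4.2 Guarantees and Analysis

**Theorem 3.** If $\Lambda\ge\Lambda^\star$, then against any opponent, with probability at least $1-2\delta$, Algorithm 2 satisfies
$$\max\{R_T,C_T\}\le9\sqrt{\Lambda\bar KT}+11\,\mathrm{sp}^\star S\sqrt{ABT\iota}+2\,\mathrm{sp}^\star\bar K+3.$$

By Lemma 7, this is $\tilde O(\sqrt T)$ for every fixed game, with a polynomial coefficient when there is a recurrent state. For turn-based games, the coefficient is at most $A^{S/2}$ up to polynomial factors. Theorem 2 shows that it can be as large as $2^{S/8}$, again up to polynomial factors.

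The proof uses the following properties of the interpolation.

**Lemma 8.** The function $\alpha(w)$ is nondecreasing and $1$-Lipschitz. The map $w\mapsto v^w$ is $1$-Lipschitz in the maximum norm, with $\mathrm{sp}(v^w)\le\mathrm{sp}^\star$ and $v^w\le\mathrm{sp}^\star$. If (8) holds, then for all $w$,
$$v^w\le\mathrm{val}\big[u^{J_k}_{\alpha(w)}+\beta_k+\bar P_kv^w\big]+3/T.$$

*Proof of Theorem 3.* On the event of Lemma 2, a chain satisfying (6) also satisfies (8) with $J^\star$ in place of $J_k$. So step 1 is feasible and $J_k\ge J^\star$. Each completed episode raises some count from $0$ to $1$ or doubles it, so there are at most $\bar K$ episodes.

Let $w(t)$ be the value of $w$ used in step $t$. For $t$ in episode $k$, write $\alpha_t=\alpha(w(t))$ and $u_t=u^{J_k}_{\alpha_t}(x_t)$.

*Comparing with the two objectives.* Fix an episode $k$ with $T_k$ steps, and let all sums in this paragraph run over it. Put $G(w)=\int_0^w\alpha(y)\,dy$. Then $G(w)\ge[w-\Lambda]_+$. Since $|g_t|\le3$ and $\alpha$ is $1$-Lipschitz,
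$$G\big(w(t)+\eta g_t\big)\le G\big(w(t)\big)+\eta\alpha_tg_t+\tfrac92\eta^2.$$
Summing gives $\sum_t\alpha_tg_t\ge[\sum_tg_t]_+-\Lambda/\eta-\frac92\eta T_k$. Because $u_t=u_0^{J_k}(x_t)-\alpha_tg_t$, this says
$$\max\Big\{\sum_t\big(J_k-r(x_t)\big),\ \sum_t\big(c(x_t)-\tau\big)\Big\}\le-\sum_tu_t+\frac\Lambda\eta+\frac92\eta T_k.\tag{9}$$

*Bounding the realized utility.* Let $X_t=u_t+2\beta_k(x_t)+v^{w(t)}(s_{t+1})$. Let $\mathbb E_t$ denote expectation given the history before the actions of step $t$. By Lemmas 2 and 8 and the choice of a maximin action,
$$\mathbb E_tX_t\ge v^{w(t)}(s_t)-3/T.$$
Given the history, $X_t$ lies in an interval of length at most $6\,\mathrm{sp}^\star$. By Lemma 10, with probability at least $1-\delta$,
$$\sum_{t=1}^T(\mathbb E_tX_t-X_t)\le5\,\mathrm{sp}^\star\sqrt{T\iota}.$$
An episode starts with $v^0=v_0\ge-\mathrm{sp}^\star$, and $w$ moves by at most $3\eta$ per step. So by Lemma 8, the sum of $v^{w(t)}(s_{t+1})-v^{w(t)}(s_t)$ over episode $k$ is at most $2\,\mathrm{sp}^\star+3\eta T_k$. Bounding the bonuses by Lemma 9, we obtain
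$$-\sum_{t=1}^Tu_t\le2\,\mathrm{sp}^\star\bar K+3\eta T+11\,\mathrm{sp}^\star S\sqrt{ABT\iota}+3.$$
Summing (9) over the episodes and substituting $\eta$ completes the proof. ∎

With several constraints, Theorems 1 and 2 still determine the best exponent for bounds polynomial in the size of the game. We do not know whether every fixed game with several constraints eventually admits the rate $\sqrt T$.

## A Omitted Details for Section 2

### A.1 Proof of Lemma 1

Let $V$ be the value of the game with utility $u_\theta$ and discount factor $\gamma$. By Shapley (1953), $V=\mathrm{val}[u_\theta+\gamma PV]$, and the opponent has an optimal stationary policy. Fixing that policy gives an MDP whose optimal value is $V$.

Let $\bar V=\max_sV(s)$, so that $(1-\gamma)\bar V\in[-1,2]$. From any $s$, the learner can reach a maximizing state in a time $Y$ with $\mathbb EY\le D$. Since $u_\theta\ge-1$,
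$$V(s)\ge\mathbb E\Big[-\sum_{t=0}^{Y-1}\gamma^t+\gamma^Y\bar V\Big]=\bar V-\big(1+(1-\gamma)\bar V\big)\,\mathbb E\sum_{t=0}^{Y-1}\gamma^t\ge\bar V-3D.$$
The function $v=V-\bar V$ thus takes values in $[-3D,0]$, and it satisfies $(1-\gamma)\bar V+v=\mathrm{val}[u_\theta+\gamma Pv]$. Letting $\gamma\to1$ along a subsequence on which $v$ and $(1-\gamma)\bar V$ converge gives (1). ∎

### A.2 Proof of Lemma 2

For the empirical distribution $\bar p$ of $N$ samples from a distribution $p$ on $S$ points, Weissman et al. (2003) give
$$\Pr(\|p-\bar p\|_1\ge y)\le2^Se^{-Ny^2/2}.$$
Take $y=\sqrt{2S\iota/N}$ and a union bound over all triples and all $N\le T$. The claim follows from $|\langle p-\bar p,v\rangle|\le\frac12\|p-\bar p\|_1\,\mathrm{sp}(v)$ and $\|p-\bar p\|_1\le2$. ∎

## B Omitted Details for Section 3

### B.1 Proof of Lemma 3

Write $J=J_{\theta_k}$ and $v=v_{\theta_k}$, normalized so that $\max v=0$. We show by backward induction that $V^k_h\ge(H-h+1)J+v$. This holds for $h=H+1$.

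Since $\mathrm{sp}(V^k_{h+1})\le\mathrm{sp}^\star$, Lemma 2 and the induction hypothesis give
$$Q^k_h\ge u_{\theta_k}+PV^k_{h+1}\ge(H-h)J+u_{\theta_k}+Pv.$$
By (1), $U^k_h\ge(H-h+1)J+v$. Consequently, for every $s$,
$$\min_{s'}U^k_h(s')+\mathrm{sp}^\star\ge(H-h+1)J+\min v+\mathrm{sp}^\star\ge(H-h+1)J+v(s).$$
Both terms in the definition of $V^k_h$ therefore satisfy the bound. Finally, take $h=1$ and use $v\ge-\mathrm{sp}^\star$. ∎

### B.2 Proof of Lemma 4

For $t=(k-1)H+h$, let $X_t=u_{\theta_k}(x_t)+2\beta_k(x_t)+V^k_{h+1}(s_{t+1})$. The two actions are independent given the history, and the learner's action is maximin. So on the event of Lemma 2,
$$\mathbb E_tX_t\ge\mathbb E_tQ^k_h(x_t)\ge U^k_h(s_t)\ge V^k_h(s_t).$$
Telescoping within each episode gives
$$\sum_k\Big(V^k_1(s^k_1)-\sum_hu_{\theta_k}(x^k_h)\Big)\le2\sum_{k,h}\beta_k(x^k_h)+\sum_{t\le KH}(\mathbb E_tX_t-X_t).$$
Given the history, $X_t$ lies in an interval of length at most $3+3\,\mathrm{sp}^\star\le6\,\mathrm{sp}^\star$. By Lemma 10, the last sum is at most $5\,\mathrm{sp}^\star\sqrt{T\iota}$ with probability at least $1-\delta$. Lemma 9 bounds the sum of bonuses. ∎

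### B.3 Proof of Lemma 5

A move from $(j,\xi)$ to $(j-1,\xi')$ has excess
$$-\xi2^{-j-1}+\xi'f_{j-1}(\alpha)-\xi f_j(\alpha)=\xi'f_{j-1}(\alpha)-\xi|f_{j-1}(\alpha)|.$$
This is nonpositive at the opponent's nodes and nonnegative at the learner's nodes. In both cases the mover can make it zero.

The two moves at the gate have excess $-[\rho f_n(\alpha)]_+$ and $\rho f_n(\alpha)-[\rho f_n(\alpha)]_+$. Both are nonpositive, and one of them is zero. The move from $(0,\xi)$ has excess zero. The values at the hub follow from the table and $|\phi_\alpha|\le1/2$. We let $\nu_\alpha$ always choose a move of excess zero.

It remains to show that $J^\star\ge1/2$. Given $\alpha$, the learner can go to a room with $\rho f_n(\alpha)\le0$ in bounded expected time. There it chooses *play* at the hub and moves of excess zero at its nodes. From then on every move has nonpositive excess, so the long-run average of $\ell_\alpha$ is at most zero against any opponent.

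For $\lambda\ge0$ with $\mu+\lambda>0$, put $\alpha=\lambda/(\mu+\lambda)$. By (4), $u_\theta=\mu/2-(\mu+\lambda)\ell_\alpha/2$. Hence $J_\theta\ge\mu/2=\mu/2-\sigma(\lambda)$. The case $\theta=0$ is trivial.

For $\lambda<0$, we have $\sigma(\lambda)=|\lambda|$ and $u_\theta\ge\mu r-|\lambda|$, so the required inequality follows from the case $\lambda=0$. Thus $1/2$ belongs to the set in (2). ∎

### B.4 Proof of Lemma 6

The martingale takes values among the points $z_i\pm\epsilon$, so property 1 follows from (3). It starts at $\alpha_1=z_{2^{n-1}}+\epsilon$, which is within $\Delta/2$ of $1/2$.

If $|\alpha_k-\alpha_1|\ge1/4$, set $\alpha_{k+1}=\alpha_k$. Otherwise write $\alpha_k=z_i+\zeta\epsilon$ with $\zeta\in\{-1,+1\}$, and set
$$\alpha_{k+1}=\begin{cases}z_i-\zeta\epsilon&\text{with probability }\Delta/(\Delta+2\epsilon),\\ z_{i+\zeta}+\zeta\epsilon&\text{with probability }2\epsilon/(\Delta+2\epsilon).\end{cases}$$
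The point $z_{i+\zeta}$ exists because it is within $\frac14+2\Delta<\frac12$ of $1/2$.

The two possible increments are $-2\zeta\epsilon$ and $\zeta\Delta$. The increment has mean zero, second moment $2\epsilon\Delta$, and mean absolute value $4\epsilon\Delta/(\Delta+2\epsilon)\le4\epsilon$. This proves the martingale property and property 2.

By (3), both moves reverse the sign of $f_n$. So property 3 can fail only if the walk has stopped, in which case $|\alpha_K-\alpha_1|\ge1/4$. By Chebyshev's inequality, this has probability at most $16\cdot2\epsilon\Delta K\le1/2$. ∎

### B.5 Proof of Corollary 1

Let $L=\log_2T$, $d=D/2$ and $n=\lfloor\frac13\log_2(T/(DL))\rfloor$. The hypotheses give $L\ge12$ and $4\le n\le L/3$. Hence $n+3\le L\le D/2$ and $4n+8\le2L$.

The game of Theorem 2 therefore has the stated size and diameter, and $(n+3)d\,8^n\le T$. Substituting $2^n\ge\frac12(T/(DL))^{1/3}$ and $n+3\le L$ into Theorem 2 gives the bound, since $C_T\ge\sum_t(c(x_t)-\tau)$. ∎

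## C Omitted Details for Section 4

### C.1 Proof of Lemma 7

*Part 1.* Fix the action sets, and collect $r,c,\tau,P,J^\star,\mathrm{sp}^\star$ into a real vector $p$. Let $v(p,\alpha)$ be the lexicographically largest point of the compact set
$$\big\{v\in[0,\mathrm{sp}^\star]^{\mathcal S}:\ v\le\mathrm{val}[u^{J^\star}_\alpha+Pv]\big\},$$
or $0$ if this set is empty. For our game it is never empty, by (1) and (2). The function $v(p,\alpha)$ is defined by a first-order formula over the reals that depends only on the action sets. By the Tarski–Seidenberg theorem, it is semialgebraic.

We use the following consequence of the monotonicity and uniform finiteness theorems (van den Dries, 1998, Chapter 3). For a real semialgebraic function of $(p,\alpha)$, there is an integer $N$ such that, for every $p$, the interval $[0,1]$ splits into at most $N$ intervals or points on each of which the function is monotone in $\alpha$.

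Choose one $N$ that works for every coordinate of $v$ and for each of the finitely many choices of action-set sizes. Take $v_i=v(p,i/T)$. Each coordinate varies by at most $\mathrm{sp}^\star$ within a piece, and by at most $\mathrm{sp}^\star$ when the piece changes. The length is thus at most $1+2NS\,\mathrm{sp}^\star$, and we may take $\kappa=2NS+1$.

*Part 2.* For a deterministic stationary policy $\pi$ of the learner, let $\mathcal G_\pi$ be the set of pairs $(\alpha,v)\in[0,1]\times[0,\mathrm{sp}^\star]^{\mathcal S}$ with
$$v(s)\le\big(u^{J^\star}_\alpha+Pv\big)(s,\pi(s),b)\qquad\text{for all }s,b.$$
This set is convex, so its projection onto $\alpha$ is an interval. In a turn-based game, every maximum in $\mathrm{val}$ is attained by a pure action. These at most $A^S$ intervals therefore cover $[0,1]$.

Starting from the leftmost uncovered grid point $i/T$, choose an interval that contains it, and form a block from all remaining grid points in that interval. No interval is chosen twice, so there are at most $A^S$ blocks. In each block, choose points of $\mathcal G_\pi$ at its two ends and interpolate linearly. The variation is at most $\mathrm{sp}^\star$ within a block and at most $\mathrm{sp}^\star$ between adjacent blocks. The length is at most $1+(2A^S-1)\mathrm{sp}^\star\le2A^S\mathrm{sp}^\star$.

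*Part 3.* Let $s^\circ$ be the given state, and normalize $v_\theta(s^\circ)=0$. Take $\theta=(1-\alpha,\alpha)$ and $\theta'=(1-\alpha',\alpha')$. Then
$$|J_\theta-J_{\theta'}|\le\|u_\theta-u_{\theta'}\|_\infty\le2|\alpha-\alpha'|.$$
Let $\Pi$ be the transition matrix when the learner uses maximin actions in (1) for $\theta$ and the opponent uses minimax actions in (1) for $\theta'$. Subtracting the two resulting inequalities, $y=v_\theta-v_{\theta'}$ satisfies $y\le4|\alpha-\alpha'|+\Pi y$.

Since $y(s^\circ)=0$, stopping at $s^\circ$ gives $y\le4|\alpha-\alpha'|\,t_{\rm hit}$. The same holds for $-y$ by symmetry. Summing over the grid proves the claim. ∎

### C.2 Proof of Lemma 8

The claims about $\alpha(w)$ follow from $w_i-w_{i-1}\ge1/T$. Since $w_i-w_{i-1}\ge\|v_i-v_{i-1}\|_\infty$, formula (7) equals $v_{i-1}$ at the left endpoint and $v_i$ at the right endpoint. So $v^w$ is continuous in $w$ and $1$-Lipschitz. It is at most $\mathrm{sp}^\star$, and the maximum of two functions of span at most $\mathrm{sp}^\star$ again has span at most $\mathrm{sp}^\star$.

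Let $\Psi_\alpha(v)=\mathrm{val}[u^{J_k}_\alpha+\beta_k+\bar P_kv]$. This operator is monotone in $v$, commutes with adding constants, and is $3$-Lipschitz in $\alpha$. For $w\in[w_{i-1},w_i]$ and $j\in\{i-1,i\}$, we have $v^w\ge v_j-|w-w_j|$. Hence by (8),
$$\Psi_{\alpha(w)}(v^w)\ge\Psi_{j/T}(v_j)-|w-w_j|-\frac3T\ge v_j-|w-w_j|-\frac3T.$$
Taking the maximum over the two values of $j$ gives the claim. Outside $[0,w_T]$, it follows directly from (8). ∎

## D Auxiliary Lemmas

**Lemma 9.** The sum of $\beta_k(x_t)$ over all steps of all episodes is at most $3\,\mathrm{sp}^\star S\sqrt{ABT\iota}+2\,\mathrm{sp}^\star SABH$ for Algorithm 1, and at most $3\,\mathrm{sp}^\star S\sqrt{ABT\iota}$ for Algorithm 2.

*Proof.* Consider the $j$-th visit to a triple $x$, made in episode $k$. In Algorithm 1, the first $2H$ visits each contribute at most $\mathrm{sp}^\star$, and later visits have $N_k(x)\ge j-H\ge j/2$. In Algorithm 2, every visit has $\max\{1,N_k(x)\}\ge j/2$. So apart from those first $2H$ visits, the $j$-th visit contributes at most $\mathrm{sp}^\star\sqrt{2S\iota/j}$. Summing over $j$ and applying the Cauchy–Schwarz inequality over triples gives at most $2\,\mathrm{sp}^\star\sqrt{2S\iota}\sqrt{SABT}$. ∎

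**Lemma 10 (Azuma–Hoeffding).** Suppose that $X_1,\dots,X_T$ are adapted and that, given the past, each $X_t$ lies in an interval of length at most $L$. With probability at least $1-\delta$,
$$\sum_t(\mathbb E_tX_t-X_t)\le L\sqrt{T\ln(1/\delta)/2}.$$

**Lemma 11 (Zinkevich, 2003).** Let $F_1,\dots,F_K$ be concave functions on a closed convex set $\Theta$. Projected supergradient ascent with step size $\eta$ and supergradients $g_k$ satisfies, for all $\theta\in\Theta$,
$$\sum_k\big(F_k(\theta)-F_k(\theta_k)\big)\le\frac{\|\theta-\theta_1\|^2}{2\eta}+\frac\eta2\sum_k\|g_k\|^2.$$
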